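\documentclass[11pt]{article}

\usepackage{algorithm}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\eps}{\varepsilon}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\ind}{\operatorname{ind}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Simple Proof of the Computational Separation between \\ Private Learning and Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bun (NeurIPS 2020) proved that if one-way functions exist, then some concept class can be PAC learned in polynomial time with pure differential privacy, yet has no efficient online learner. We give an elementary proof. After the bits of Blum's one-way sequences are reordered, the private learner becomes a single loop: it approximates the lexicographically largest positive example, one bit at a time, using randomized response. The only results we import are Hoeffding's inequality and the construction of pseudorandom generators from one-way functions. The same proof separates locally private learning and statistical query learning from online learning.
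\end{abstract}

\section{Introduction}

A classifier trained on personal data should not expose the people who supplied that data. The private PAC model of Kasiviswanathan et al.~\cite{KLNRS11} makes this precise by asking a PAC learner~\cite{Val84} to satisfy differential privacy~\cite{DMNS06}. When running time is ignored, the classes learnable with approximate differential privacy are exactly those learnable online with a finite mistake bound~\cite{ALMM19, BLM20}.

Neel, Roth, and Wu~\cite{NRW19} asked whether an efficient private learner can always be turned into an efficient online learner. Gonen, Hazan, and Moran~\cite{GHM19} gave a conversion for pure-private learners, at a cost exponential in their sample complexity. Bun~\cite{Bun20} showed that the general answer is no.

\begin{theorem}[\cite{Bun20}] \label{thm:main}
If one-way functions exist, then some concept class has a polynomial-time PAC learner satisfying pure differential privacy, but has neither an efficient mistake-bound learner nor an efficient no-regret learner.
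\end{theorem}

Bun's proof uses the \emph{one-way sequences} with which Blum~\cite{Blu94} separated non-private PAC learning from online learning. An element of such a sequence determines all the elements on one side of it, while the labels on the other side remain unpredictable. Bun's learner composes three private algorithms. The first tests whether positive examples are rare. The second finds a robust extreme index. The examples are then converted to that index, and the third algorithm releases their most frequent value. The later replicable learner of Kalavasis et al.~\cite{KKVZ24} likewise estimates a quantile and then computes the element found there.

We prove Theorem~\ref{thm:main} with a learner that has a single stage. It only estimates how often positive examples begin with a given prefix, and it performs no cryptographic computation on its sample.

\paragraph{Proof idea of Theorem~\ref{thm:main}.} Blum's examples correspond to the leaves of the Goldreich--Goldwasser--Micali tree of seeds~\cite{GGM86}. We write an example as the list of turns leading to its leaf, and \emph{immediately after each right turn we write the seed of the subtree passed on the left}. An online learner that meets the leaves from left to right sees each seed only after it has stopped being useful.

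The private learner walks down from the root. If few positive examples turn right, it gives up on them and goes left. If many turn right, then all of these continue with the same seed, which can therefore be read off from noisy counts. That seed classifies the entire left subtree, so the learner goes right. Choosing a turn and reading a bit of a seed are the same operation: append a $1$ to the current prefix if enough positive examples do so, and otherwise append a $0$.

\section{Preliminaries}

A concept class $\cC = \{\cC_d\}$ consists of sets $\cC_d$ of functions $c : \bits^d \to \bits$. Our concepts have descriptions shorter than $d$ bits, so description length is omitted from all bounds. An example $x$ is \emph{positive} if $c(x) = 1$. Throughout, $\alpha, \beta, \eps \in (0,1]$.

\subsection{PAC Learning}

Let $\cD$ be a distribution on pairs $(x, c(x))$ for some $c \in \cC_d$, and let $\loss_\cD(h) = \Pr_{\cD}[h(x) \ne c(x)]$. An \emph{$(\alpha,\beta)$-PAC learner} takes $n$ independent draws from any such $\cD$ and, with probability at least $1-\beta$, returns a hypothesis $h$ with $\loss_\cD(h) \le \alpha$. The hypothesis must be evaluable in polynomial time. As in~\cite{Bun20}, it may lie outside $\cC_d$.

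A \emph{statistical query}~\cite{Kea98} is a polynomial-time predicate $\phi$ on labeled examples. An answer has \emph{tolerance} $\tau$ if it is within $\tau$ of $\Pr_\cD[\phi(x,c(x)) = 1]$.

\subsection{Online Learning}

In each of $T$ rounds, an online learner receives an example chosen by an adversary, predicts its label under the target $c \in \cC_d$, and is then told that label. The learner may be randomized and knows $T$. Following~\cite{Bun20}, it is an \emph{efficient no-regret learner} if it takes time $\poly(d,T)$ per round and, for some constant $\eta > 0$, makes at most $\poly(d) \cdot T^{1-\eta}$ mistakes in expectation against every target and adversary. An \emph{efficient mistake-bound learner}~\cite{Lit88} takes time $\poly(d)$ per round and makes at most $\poly(d)$ mistakes. This is a special case, so it suffices to rule out no-regret learners.

\subsection{Differential Privacy}

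\begin{definition}[\cite{DMNS06}]
A randomized algorithm $L$ is (pure) \emph{$\eps$-differentially private} if $\Pr[L(S) \in E] \le e^\eps \Pr[L(S') \in E]$ for every event $E$ and all samples $S, S'$ that differ in one entry.
\end{definition}

The samples in this definition are arbitrary. They need not be consistent with any concept.

\section{Learnability of Interleaved One-Way Sequences}

\subsection{Interleaved One-Way Sequences}

If one-way functions exist, then there is a pseudorandom generator~\cite{HILL99}: a polynomial-time map $G : \bits^k \to \bits^{2k}$, defined for all $k$, whose output on a uniform input no probabilistic polynomial-time algorithm distinguishes from uniform with non-negligible advantage.

Name the nodes of the complete binary tree of depth $k$ by binary strings, and identify its leaves with $0, \dots, 2^k - 1$ from left to right. A seed $s \in \bits^k$ at the root gives a seed $s_w$ to every node $w$ through the rule $(s_{w0}, s_{w1}) = G(s_w)$. The \emph{record} of the leaf $i = i_1 \cdots i_k$ is the string
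\[
x_i \;=\; i_1\, a_1 \;\; i_2\, a_2 \;\cdots\; i_k\, a_k \;\; b_i,
\qquad \text{where} \quad
a_r = \begin{cases} s_{i_1 \cdots i_{r-1} 0} & \text{if } i_r = 1, \\ 0^k & \text{if } i_r = 0, \end{cases}
\]
and $b_i$ is the first bit of the leaf's seed $s_i$. Its length is $d = k^2 + k + 1$. Our class is $\cC_d = \{c_s\}_{s \in \bits^k}$, where
\[
c_s(x) = 1 \iff x \text{ is one of the records } x_0, \dots, x_{2^k-1} \text{ and ends in } 1.
\]
Other example lengths are handled by ignoring surplus coordinates.

We parse every $x \in \bits^d$ in the same way, into $k$ \emph{blocks} and a final bit. Block $r$ consists of an \emph{index bit} $i_r$ and a \emph{field} $a_r$, and $\ind(x) = i_1 \cdots i_k$. The next two statements say that the sequence is easy to follow leftward and hard to predict rightward.

\begin{lemma} \label{lem:easy}
There is a polynomial-time map $(x, j) \mapsto x|_j$, defined for $0 \le j < \ind(x)$, that ignores the final bit of $x$ and satisfies $x_i|_j = x_j$ for all $s$ and all $j < i$.
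\end{lemma}

\begin{proof}
Let $r$ be the first position at which $j$ differs from $i = \ind(x)$, so that $j_r = 0$ and $i_r = 1$. Copy the first $r-1$ blocks of $x$ and append $0^{k+1}$. Compute the rest of the record of $j$ using the field $a_r$ of $x$ as the seed of node $j_1 \cdots j_r$. When $x = x_i$, this is the true seed of that node.
\end{proof}

\begin{proposition} \label{prop:hard}
The class $\cC$ has no efficient no-regret learner.
\end{proposition}

\begin{proof}
Suppose $L$ is one. For a large enough polynomial $T = T(d)$, it makes at most $T/4$ mistakes in expectation, and $T \le 2^k$ for all large $k$. Write $\bar{x}$ for $x$ with its final bit set to $1$. Choose $s$ uniformly and present $\bar{x}_0, \dots, \bar{x}_{T-1}$ in order. Their labels are $b_0, \dots, b_{T-1}$.

By Lemma~\ref{lem:easy}, the history before round $i$ can be computed from $\bar{x}_i$. Running $L$ on that history and then on $\bar{x}_i$, with a cutoff at its time bound, gives a polynomial-time predictor $P$ with
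\[
\Pr[P(\bar{x}_i) = b_i] \ge 3/4 \qquad \text{for uniform } s \text{ and uniform } i \in \{0, \dots, T-1\}.
\]
The record $x_i$ is determined by $i$ and the outputs of the $k$ calls to $G$ along the path to $i$. Let $H_r$ be the experiment in which the first $r$ of these outputs are replaced by independent uniform strings. Then $H_0$ is the experiment above. In $H_k$, the bit $b_i$ is uniform and independent of $\bar{x}_i$, so $P$ succeeds with probability at most $1/2$.

In $H_{r-1}$, the input to the $r$th call is uniform and is used nowhere else, because the fields hold only seeds that are off the path. So given a challenge $z \in \bits^{2k}$, we may pick $r \in \{1, \dots, k\}$ uniformly and run $H_r$ with $z$ as the $r$th output. This produces $H_{r-1}$ if $z$ is pseudorandom and $H_r$ if $z$ is uniform. Testing whether $P$ succeeds therefore distinguishes the two cases with advantage at least $1/(4k)$, contradicting the security of $G$.
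\end{proof}

\subsection{Randomized Response}

Our one privacy tool is the standard fact that statistical queries can be answered privately~\cite{BDMN05, KLNRS11}. We include a proof by randomized response~\cite{War65}.

\begin{lemma} \label{lem:rr}
Any $d$ adaptively chosen statistical queries can be answered efficiently and with $\eps$-differential privacy from $O(d \log(2d/\beta) / (\eps\tau)^2)$ examples, so that with probability at least $1-\beta$ every answer has tolerance $\tau$.
\end{lemma}

\begin{proof}
Round $\eps$ down to a power of two, so that fair coins suffice below. For each query $\phi$, take $m = \lceil 8 \ln(2d/\beta)/(\eps\tau)^2 \rceil$ unused examples. Each such example $(x,b)$ reports one random bit, equal to $1$ with probability $1/2 + \eps\phi(x,b)/4$. If the reports have average $v$, answer $(4/\eps)(v - 1/2)$. By Hoeffding's inequality, this is off by more than $\tau$ with probability at most $2\exp(-m\eps^2\tau^2/8) \le \beta/d$. A union bound over the queries gives the accuracy claim.

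For any fixed sample, the probability of a given sequence of reports is a product with one factor per example. Replacing an example changes only its own factor, by a ratio of at most $1/(1-\eps/2) \le e^\eps$. Hence the reports, and anything computed from them, are $\eps$-differentially private.
\end{proof}

\subsection{Privately Learning $\cC_d$}

Set $y|_{\ind(y)} = y$, and write $x \preceq y$ if $\ind(x) \le \ind(y)$ and $x = y|_{\ind(x)}$. Each $y \in \bits^d$ describes a polynomial-time hypothesis
\[
h_y(x) = 1 \iff x \preceq y \text{ and } x \text{ ends in } 1.
\]
For a string $p$, let $\mu(p) = \Pr_\cD[x \text{ is positive and begins with } p]$. This is the value of a statistical query.

\begin{algorithm}[H]
\caption{Learner for $\cC_d$}
\label{alg:learner}
For $\ell = 1, \dots, d$: estimate $\mu(y_1 \cdots y_{\ell-1} 1)$ with tolerance $\tau = \alpha/(4d)$. Set $y_\ell = 1$ if the estimate exceeds the threshold, and $y_\ell = 0$ otherwise. The threshold is $3\tau$ at index bits and $\tau$ elsewhere.

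\smallskip
Output $h_y$.
\end{algorithm}

\begin{theorem} \label{thm:learner}
With its queries answered by Lemma~\ref{lem:rr}, Algorithm~\ref{alg:learner} is an $\eps$-differentially private $(\alpha,\beta)$-PAC learner for $\cC_d$ using $\poly(d, 1/\alpha, 1/\eps, \log(1/\beta))$ time and samples.
\end{theorem}

\begin{proof}
Privacy and efficiency come from Lemma~\ref{lem:rr}. It remains to show that $\loss_\cD(h_y) \le \alpha$ whenever all the estimates have tolerance $\tau$. Let $i = \ind(y)$.

We first check that $y$ has the same fields as $x_i$. Fix $r$, let $a_r$ be the $r$th field of $x_i$, and let $p$ be the prefix of $y$ ending at the index bit $i_r$. Every positive example that begins with $p$ continues with $a_r$. So as long as the algorithm has been copying $a_r$, its next query has value $0$ if the next bit of $a_r$ is $0$, and value $\mu(p)$ if that bit is $1$. In the latter case $a_r \ne 0^k$, so the algorithm chose $i_r = 1$, and hence $\mu(p) > 2\tau$. In both cases the threshold $\tau$ selects the correct bit.

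By Lemma~\ref{lem:easy}, $h_y$ is therefore correct on every string of index less than $i$. The only other string it can accept is $y$. It does so exactly when $y_d = 1$, and then $\mu(y) > 0$, so $y$ is positive. Any other positive example of index at least $i$ is lexicographically larger than $y$: it first differs from $y$ at an index bit or at the final bit, and has a $1$ there. Thus $h_y$ errs only on positive examples that begin with $y_1 \cdots y_{\ell-1}1$ for some $\ell$ with $y_\ell = 0$. Each of these prefixes had an estimate of at most $3\tau$, so
\[
\loss_\cD(h_y) \;\le \sum_{\ell \,:\, y_\ell = 0} \mu(y_1 \cdots y_{\ell-1} 1) \;\le\; d \cdot 4\tau \;=\; \alpha. \qedhere
\]
\end{proof}

Proposition~\ref{prop:hard} and Theorem~\ref{thm:learner} together prove Theorem~\ref{thm:main}.

\subsection{Comparison to~\cite{Bun20}}

The idea of attaching sibling seeds to the leaves is Blum's~\cite{Blu94}. Proposition~\ref{prop:hard} adapts his hardness result and Bun's extension of it to no-regret learning, and is proved by the usual hybrid argument. Growing a string through noisy prefix counts is also familiar, for example from private heavy hitters~\cite{BNST17}. Our contribution is to arrange the sequence so that one such pass learns it.

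The order of the bits is what makes this work. The examples in~\cite{Blu94, Bun20} list the whole index before any seed. If the distribution is spread over many indices, every prefix long enough to reach a seed is rare. Bun's learner creates agreement among the examples by selecting a common index and converting them to it. With interleaved bits, the agreement is already present whenever it is needed.

This removes the test for rare positive examples and its case analysis, the robust minimum and its reduction to the interior point problem, and the histogram algorithm of Balcer and Vadhan~\cite{BV18}. No composition theorem is needed, since each example is used once. No separate generalization argument is needed, since the estimates refer directly to $\cD$.

Algorithm~\ref{alg:learner} uses $O(d^3 \log(2d/\beta)/(\alpha\eps)^2)$ samples. Any polynomial suffices for Theorem~\ref{thm:main}, but Bun states the sharper bound $O((\sqrt{d} + \log(1/\beta))/(\alpha\eps))$ for his pure-private learner. Appendix~\ref{app:samples} obtains the separation with that bound as well, from a single use of the exponential mechanism.

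\section{Conclusion}

The separation between efficient private learning and efficient online learning needs no privacy technique beyond randomized response. We close with two remarks on the scope of the argument.

\paragraph{More restrictive learners.} Each example influences our learner through one private bit, so Theorem~\ref{thm:main} holds in the sequentially interactive local model of differential privacy. The proof also shows that efficient statistical query learning does not imply efficient online learning, assuming one-way functions. Since statistical query algorithms can be made replicable efficiently~\cite{ILPS22}, this recovers the separation of replicable from online learning in~\cite{KKVZ24}.

\paragraph{Approximate privacy.} A pure-private learner is $(\eps,\delta)$-differentially private for every $\delta$, so the separation covers approximate privacy too. Bun additionally gives an $(\eps,\delta)$-private learner whose sample complexity is polynomial in $\log^* d$. We do not reprove that refinement.

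\appendix

\section{The Separation with Fewer Samples} \label{app:samples}

This appendix is not needed for Theorem~\ref{thm:main}. It gives a second learner, independent of Algorithm~\ref{alg:learner}, that runs the exponential mechanism~\cite{MT07} with a quantile score in the style of~\cite{Smi11}. The learners of Bun~\cite{Bun20} and, for classes of VC dimension one, Yan~\cite{Yan25} first choose a depth in a tree order and then an element at that depth. Here one draw makes both choices.

\begin{theorem} \label{thm:samples}
The class $\cC_d$ has an $\eps$-differentially private $(\alpha,\beta)$-PAC learner that uses $n = O((d + \log(1/\beta))/(\alpha\eps))$ samples and runs in time $\poly(d, 1/\alpha, 1/\eps, \log(1/\beta))$.
\end{theorem}

To obtain $\sqrt{d}$ in place of $d$, let the concepts on $\bits^d$ read only the first $k^2+k+1$ coordinates, for the largest $k$ with $k^2+k+1 \le \sqrt{d}$. Proposition~\ref{prop:hard} is unaffected, as $d$ remains polynomial in $k$.\footnote{In~\cite{Bun20} the $\sqrt{d}$ bound is stated without padding. The most-frequent-item step there ranges over strings of length $\Theta(d)$, and the bound quoted for that step is linear in this length. We therefore read that argument, too, as giving $d$ before padding.}

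\begin{proof}
Let $Y = \bits^d \cup \{\bot\}$. Put $\ind(\bot) = -1$, let $y|_{-1} = \bot$ for all $y \in Y$, and let $h_\bot$ be identically $0$. Set
\[
\rho = 1 + \eps/2, \qquad t = \lceil \log_\rho (2|Y|/\beta) \rceil, \qquad n = \lceil 4t/\alpha \rceil.
\]
Let $u_m$ be the $m$th example of the sample if its label is $1$, and $\bot$ otherwise. Define
\[
A(y) = |\{m : y \preceq u_m\}|, \qquad B(y) = |\{m : u_m \not\preceq y\}|, \qquad q(y) = \max\{0, \min\{A(y),\, 2t - B(y)\}\}.
\]
The learner draws $y \in Y$ with probability proportional to $\rho^{q(y)}$ and outputs $h_y$.

\medskip\noindent\emph{Privacy.} Replacing one example changes each score by at most $1$, and hence each probability by a factor of at most $\rho^2 \le e^\eps$.

\medskip\noindent\emph{Accuracy.} If the sample is labeled by $c_s$, then each $u_m$ is a record or $\bot$, so the $u_m$ form a chain under $\preceq$. The $t$th largest of them has score at least $t$. The learner therefore draws an element of score $0$ with probability at most $|Y|\rho^{-t} \le \beta/2$. If $q(y) > 0$, then $y \preceq u_m$ for some $m$, so $y$ is a record or $\bot$. Then $h_y$ accepts only positive examples, and it errs on exactly $B(y) < 2t \le \alpha n/2$ sample points. By the multiplicative Chernoff bound and a union bound, the probability that some $h_y$ of loss greater than $\alpha$ makes so few errors is at most $|Y|e^{-\alpha n/8} \le |Y|e^{-t/2} \le |Y|\rho^{-t} \le \beta/2$.

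\medskip\noindent\emph{Running time.} We first check that $(x|_j)|_{j'} = x|_{j'}$ for every $x \in Y$ and $j' \le j \le \ind(x)$, which makes $\preceq$ transitive. Only the case $0 \le j' < j < \ind(x)$ needs an argument. Let $r$ be the first position at which $j$ and $\ind(x)$ differ. If $j'$ differs from $j$ before position $r$, then both sides are computed from the first $r-1$ blocks, which $x$ and $x|_j$ share. Otherwise $j$ and $j'$ both lie below the node $j_1 \cdots j_r$, and the identity is Lemma~\ref{lem:easy} for that subtree with root seed $a_r$.

Now give every $y \in Y$ weight $1$. In addition, give each pair $(m,j)$ with $-1 \le j \le \ind(u_m)$ the weight $(\rho^{q(y)} - 1)/A(y)$, and credit it to $y = u_m|_j$. Each $y$ is credited by exactly $A(y)$ pairs, and $q(y) = 0$ when $A(y) = 0$, so its total weight is $\rho^{q(y)}$.

For fixed $m$, transitivity shows that $A(u_m|_j)$ and $B(u_m|_j)$ are nonincreasing in $j$. Binary search thus splits the range of $j$ into at most $2n+1$ intervals on which both are constant. The desired distribution is then an explicit mixture of $O(n^2)$ uniform distributions, one on $Y$ and one for each interval, and can be sampled in polynomial time.

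Finally, each $y$ has probability at least $\rho^{-2t}/|Y|$. Polynomially many fair coins therefore suffice to reproduce every probability within a factor of $1 \pm \eps/2$. This gives privacy $3\eps$ and failure probability at most $2\beta$, and rescaling $\eps$ and $\beta$ completes the proof.
\end{proof}

\end{document}
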